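# Skip the Denominator: A Short Proof of Uniform Feature Gain Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature selector is useful only if the gain it reports on a sample is close to the true gain. Leng, Ghosh and Motani bound the difference by the Rademacher complexity of the selector. Because the gain is a ratio, their proof controls two empirical processes, keeps the denominator away from zero through a sample-size condition, and then estimates its reciprocal. We show that the denominator needs no such treatment. On every sample, the error in the gain is at most the generalization gap of the single quadratic loss $h(x)^2+h(x)y$, and the proof is one display. A standard Rademacher bound then gives their theorem, with smaller constants and for every sample size. We also give a short proof of their Universality Regret bound, with the complexity term halved.

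## 1. Introduction

Generalization bounds for normalized scores face an apparent obstacle: the normalizer is random and may be close to zero. This obstacle shapes the proof of the feature gain theorem of Leng, Ghosh and Motani [6, Theorem 3], which concerns the score $\langle h,y\rangle_N/\|h\|_N$. Ten of the fourteen displays in that proof serve to bound $1/\|h\|_N$, compare it with $1$, and recombine it with the numerator.

The obstacle disappears once we use the fact that the empirical score is itself bounded, however small its denominator. Our proof rests on three observations:

1. **Multiply by the Norm.** If $r$ is the empirical score and $s$ the empirical norm, then the numerator is $rs$. Cauchy–Schwarz on the sample gives $|r|\le1$, so the score is within $|1-s|$ of its own numerator. This device is borrowed from the analysis of self-normalized importance sampling [1, 4].

2. **Merge the Errors by a Sign Flip.** Replacing $h$ by $-h$ reverses the sampling error of $hy$ and preserves that of $h^2$. For one of the two signs, the errors do not cancel in $h^2+hy$. Both are therefore controlled by that one loss.

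3. **Use One Loss Class.** The loss $h^2+hy$ is bounded and $(2M+1)$-Lipschitz in $h$, where $M$ bounds the normalized hypotheses. This explains the coefficient $2M+1$ in the theorem.

The probabilistic inputs are the three classical tools also used in [6]: symmetrization, contraction and McDiarmid's inequality. No result of [6] is used. We treat the feature gain theorem as the main result of that paper, and also prove its other theorem [6, Theorem 9].

**Related Work.** Appendix A describes the earlier proof and the origin of each ingredient.

## 2. Theoretical Guarantees for Feature Selectors

For an i.i.d. sample $z_i=(x_i,y_i)$, $i=1,\dots,N$, write $Pf=\mathbb E f(z)$ and $P_Nf=\frac1N\sum_i f(z_i)$. With independent uniform signs $\sigma_i$, the empirical and expected Rademacher complexities of a class $\mathcal F$ are

$$\mathcal R_N(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(z_i),\qquad \mathfrak R_N(\mathcal F)=\mathbb E\,\mathcal R_N(\mathcal F).$$

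Both are nonnegative. Conventions with an absolute value or a factor $2/N$ give larger quantities, so our bounds hold for them too. As usual, suprema are assumed measurable.

### 2.1. Feature Gain Accuracy at Every Sample Size

**Definition 1 (Feature Gain).** *For a function $h=h(x)$ with $0<Ph^2<\infty$, the empirical and population gains are*

$$\hat\rho(h)=\frac{\langle h,y\rangle_N}{\|h\|_N}=\frac{P_N(hy)}{\sqrt{P_Nh^2}},\qquad \rho(h)=\frac{P(hy)}{\sqrt{Ph^2}},$$

*with $\hat\rho(h)=0$ if $\|h\|_N=0$. Suprema of gains range over functions with $0<Ph^2<\infty$.*

**Assumption 2 (Scaling and Boundedness).** *The class $\mathcal H$ is closed under multiplication by real scalars. Its normalized subclass $\mathcal H_1=\{h\in\mathcal H:Ph^2=1\}$ is nonempty, and $\sup_x|h(x)|\le M$ for all $h\in\mathcal H_1$. The target satisfies $|y|\le1$.*

These are the hypotheses of [6]. There the condition $|y|\le1$ appears in the proof rather than the statement, and the theorem is false without it (Appendix B.2).

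**Theorem 3 (Uniform Accuracy of the Gain).** *Under Assumption 2, for every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}|\hat\rho(h)-\rho(h)|\le 2(2M+1)\,\mathcal R_N(\mathcal H_1)+\Big(M+\frac12\Big)^2\sqrt{\frac{2\ln(2/\delta)}{N}}.\tag{1}$$

*The same statement holds with $\mathfrak R_N$ in place of $\mathcal R_N$ and the last term halved.*

**Remark 4 (Recovering the Original Statement).** Since $1=Ph^2\le M^2$ on $\mathcal H_1$, we have $M\ge1$. Hence $(M+\frac12)^2=M(M+1)+\frac14\le\frac98M(M+1)$. As $\frac98<\sqrt2$ and $|\sup\hat\rho-\sup\rho|\le\sup|\hat\rho-\rho|$, inequality (1) implies

$$\Big|\sup_{h\in\mathcal H}\hat\rho(h)-\sup_{h\in\mathcal H}\rho(h)\Big|\le\sqrt2\left(2(2M+1)\mathcal R_N(\mathcal H_1)+M(M+1)\sqrt{\frac{2\ln(4/\delta)}N}\right).$$

This is the conclusion of [6, Theorem 3], obtained without its hypothesis $4M\mathcal R_N(\mathcal H_1)+M^2\sqrt{2\ln(4/\delta)/N}\le\frac12$.

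### 2.2. Universality Regret via Excess Risk

**Definition 5 (Functional Gains).** *Fix a loss $\ell$ with values in $[0,C]$, baseline features $B$, and a class $\mathcal G$ of candidate features. For a model class $\mathcal H$ and $g\in\mathcal G$, put $f_{h,g}=\ell(y,h(B\cup\{g\}))$ and*

$$\Delta(g,\mathcal H)=\min_{h\in\mathcal H}P\,\ell(y,h(B))-\min_{h\in\mathcal H}Pf_{h,g}.$$

*Define $\widehat\Delta(g,\mathcal H)$ in the same way with $P_N$ in place of $P$.*

**Definition 6 (Universality Regret).** *Let $\mathcal H_F$ be the selector class and $\mathcal H_D\sim\mathcal D$ a random downstream class. If $\hat g$ maximizes $\widehat\Delta(\cdot,\mathcal H_F)$ and $g_D^*$ maximizes $\Delta(\cdot,\mathcal H_D)$, set*

$$\mathcal R_{univ}(\mathcal H_F)=\mathbb E_{\mathcal H_D\sim\mathcal D}\big[\Delta(g_D^*,\mathcal H_D)-\Delta(\hat g,\mathcal H_D)\big].$$

Both definitions come from [6] and, as there, presume that the stated extrema are attained.

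**Assumption 7 (Regularity, from [6]).** *With $d_{H,P}$ the Hausdorff distance in $L^1(P)$, every downstream class satisfies*

$$\sup_{g\in\mathcal G}|\Delta(g,\mathcal H_F)-\Delta(g,\mathcal H_D)|\le L_H\,d_{H,P}(\mathcal H_F,\mathcal H_D).$$

**Theorem 8 (Regret of a Selector).** *Let $\mathcal L=\ell\circ\mathcal H_F\circ\mathcal G=\{f_{h,g}:h\in\mathcal H_F,\ g\in\mathcal G\}$. Under Assumption 7, with probability at least $1-\delta$,*

$$\mathcal R_{univ}(\mathcal H_F)\le2\,\mathfrak R_N(\mathcal L)+2L_H\,\mathbb E_{\mathcal H_D\sim\mathcal D}\big[d_{H,P}(\mathcal H_F,\mathcal H_D)\big]+2C\sqrt{\frac{\ln(1/\delta)}{2N}}.\tag{2}$$

This implies [6, Theorem 9], which has $4\,\mathfrak R_N(\mathcal L)$ as its first term.

## 3. The Quadratic Reduction: Methods

The simplification comes from the following deterministic inequality.

**Lemma 9 (Quadratic Reduction).** *Under Assumption 2, on every sample,*

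$$\sup_{h\in\mathcal H}|\hat\rho(h)-\rho(h)|\le\sup_{h\in\mathcal H_1}\big|(P-P_N)(h^2+hy)\big|.\tag{3}$$

The right side of (3) is an ordinary generalization gap, to which the usual Rademacher bound [2, 3] applies. We include the proof of that bound so that its constants can be checked.

**Lemma 10 (Standard Rademacher Bound).** *Let the functions in $\mathcal F$ take values in a common interval of length $K$. Put $\Phi=\sup_{f\in\mathcal F}(P-P_N)f$ and $\tau=\sqrt{\ln(1/\eta)/(2N)}$, where $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$:*

$$\text{(a)}\ \ \Phi\le2\,\mathfrak R_N(\mathcal F)+K\tau,\qquad\qquad\text{(b)}\ \ \Phi\le2\,\mathcal R_N(\mathcal F)+2K\tau.$$

All proofs are in Appendix C. Table 1 shows which parts of the earlier argument are removed.

**Table 1: The two proofs of the feature gain theorem.** Labels (S.·) refer to [6].

| Step | Proof in [6] | This proof |
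|---|---|---|
| Empirical processes | Two, $hy$ and $h^2$ (S.6–S.7) | One, $h^2+hy$ |
| Sample-size condition | Required | None |
| Uniform lower bound on the empirical norm | S.8–S.9 | None |
| Mean value estimate for the reciprocal norm | S.10–S.13 | None |
| Assembling the ratio | Four separately bounded factors (S.14–S.17) | One triangle inequality |

## Appendix A. Related Work

**Separate Control of Moments.** The closest work is [6], which contains the only earlier proof of the feature gain theorem that we know. We keep its first step, the passage to $\mathcal H_1$. That proof applies Cauchy–Schwarz to the population correlation, which leaves the random reciprocal $1/\|h\|_N$ in both terms of its error decomposition. Controlling the moments separately is common. Van de Geer [10, Lemma 5.1] analyzes misspecified least squares on an event where squared norms and inner products each deviate by less than $\frac12$. Santos et al. [8] obtain confidence intervals for a correlation from intervals for its individual moments. The heavier methods in [10] give finer estimates for empirical norms, and we do not claim that the dependence on $M$ in (1) is optimal.

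**Self-Normalized Estimators.** In importance sampling and particle filtering, a ratio estimator is compared with its numerator by using the boundedness of the ratio [1, 4]. There the ratio is bounded because it is a weighted average, while here it is bounded by Cauchy–Schwarz. Our contribution is to apply this device to the gain and combine it with the symmetry $h\mapsto-h$, which yields (3).

**Rademacher Bounds.** Lemma 10 follows the classical argument [2, 3, 9], and we claim no novelty for it. In Theorem 8, the transfer from selector to downstream class is that of [6]. The change is to cancel the baseline risk first. Feature selection then becomes empirical risk minimization over $\mathcal L$, and the usual comparison with a fixed function applies.

## Appendix B. Extended Theoretical Details

### B.1. Classical Tools

We use the following three published results.

**Symmetrization** [9, Lemma 26.2]. For a uniformly bounded class $\mathcal F$, we have $\mathbb E\sup_{f\in\mathcal F}(P-P_N)f\le2\,\mathfrak R_N(\mathcal F)$.

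**Contraction** ([5], in the form of [9, Lemma 26.9]). If $A\subset[-M,M]^N$ and each $\phi_i:[-M,M]\to\mathbb R$ is $L$-Lipschitz, then

$$\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le L\,\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_ia_i.$$

**McDiarmid's inequality** [7]. Let $W$ be a function of $N$ independent variables that changes by at most $c/N$ when any one variable is changed. Then $W\le\mathbb EW+c\sqrt{\ln(1/\eta)/(2N)}$ with probability at least $1-\eta$.

### B.2. Why the Target Must Be Bounded

Let $\mathcal H$ consist of the constant functions, so that $M=1$, and let $y=\pm T$ with equal probability. The best population gain is $0$. For odd $N$, the best empirical gain is $|P_Ny|\ge T/N$. Since $\mathcal R_N(\mathcal H_1)\le N^{-1/2}$, the sample-size condition of [6] holds for large $N$. The bound in Remark 4 does not involve $T$, so it fails once $T$ is large enough.

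## Appendix C. Proofs

**Proof [Lemma 9]**

Both gains are unchanged by positive scaling, so take $h\in\mathcal H_1$. Then $Ph^2=1$ and $\rho(h)=P(hy)$. Put $r=\hat\rho(h)$ and $s=\|h\|_N$. We have $rs=P_N(hy)$, and Cauchy–Schwarz gives $|r|\le\|y\|_N\le1$. Both facts also hold when $s=0$. Since $|1-s|\le|1-s|(1+s)=|1-s^2|$,

$$\begin{aligned}|\hat\rho(h)-\rho(h)|&\le|r|\,|1-s|+|rs-P(hy)|\\&\le|(P-P_N)h^2|+|(P-P_N)(hy)|\\&=\max_\pm\big|(P-P_N)(h^2\pm hy)\big|.\end{aligned}$$

The two signs correspond to $h$ and $-h$, both of which lie in $\mathcal H_1$. ∎

**Proof [Lemma 10]**

Adding a common constant to all functions changes neither $\Phi$ nor $\mathcal R_N(\mathcal F)$, so assume their values lie in $[0,K]$. Changing one observation moves $\Phi$ by at most $K/N$. Symmetrization and McDiarmid's inequality give (a).

For (b), let $R^{(i)}$ be $\mathcal R_N(\mathcal F)$ with its $i$th summand deleted and the factor $1/N$ retained. Then

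$$R^{(i)}\le\mathcal R_N(\mathcal F)\le R^{(i)}+\frac K{2N}.$$

The left inequality is Jensen's inequality in $\sigma_i$, and the right one follows from $\sigma_if(z_i)\le K\mathbf 1\{\sigma_i=1\}$. As $R^{(i)}$ does not depend on $z_i$, changing $z_i$ moves $W=\Phi-2\mathcal R_N(\mathcal F)$ by at most $2K/N$. Symmetrization gives $\mathbb EW\le0$, so McDiarmid's inequality gives (b). ∎

**Proof [Theorem 3]**

Let $\mathcal F=\{h^2+hy:h\in\mathcal H_1\}$. For $|y|\le1$, the map $u\mapsto u^2+uy$ is $(2M+1)$-Lipschitz on $[-M,M]$. Its values lie in $[-\frac14,M^2+M]$, an interval of length $K=(M+\frac12)^2$. By contraction,

$$\mathcal R_N(\mathcal F),\ \mathcal R_N(-\mathcal F)\ \le\ (2M+1)\,\mathcal R_N(\mathcal H_1).$$

Apply Lemma 10(b) to $\mathcal F$ and to $-\mathcal F$, each with $\eta=\delta/2$. With probability at least $1-\delta$, the right side of (3) is then at most the right side of (1), and Lemma 9 gives the claim. Using Lemma 10(a) instead gives the version with $\mathfrak R_N$. ∎

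**Proof [Theorem 8]**

The baseline terms in $\Delta$ and $\widehat\Delta$ do not depend on $g$. Hence, if $\hat h\in\mathcal H_F$ minimizes $P_Nf_{h,\hat g}$, then $\hat f=f_{\hat h,\hat g}$ minimizes $P_Nf$ over all of $\mathcal L$. For the same reason, every $g\in\mathcal G$ satisfies

$$\Delta(g,\mathcal H_F)-\Delta(\hat g,\mathcal H_F)\le P\hat f-\inf_{f\in\mathcal L}Pf.$$

Applying Assumption 7 at $g_D^*$ and at $\hat g$, and averaging over $\mathcal H_D$, gives

$$\mathcal R_{univ}(\mathcal H_F)\le P\hat f-\inf_{f\in\mathcal L}Pf+2L_H\,\mathbb E_{\mathcal H_D\sim\mathcal D}\big[d_{H,P}(\mathcal H_F,\mathcal H_D)\big].\tag{4}$$

Fix $f_0\in\mathcal L$. The class $\mathcal L-f_0$ takes values in $[-C,C]$. It has the same Rademacher complexity as $\mathcal L$, because the signs have mean zero. Since $P_N(\hat f-f_0)\le0$, Lemma 10(a) shows that with probability at least $1-\delta$,

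$$P\hat f-Pf_0\le(P-P_N)(\hat f-f_0)\le2\,\mathfrak R_N(\mathcal L)+2C\sqrt{\frac{\ln(1/\delta)}{2N}}=:\varepsilon.$$

Let $Pf_0$ decrease to $\inf_{f\in\mathcal L}Pf$ along a sequence. The events $\{P\hat f\le Pf_0+\varepsilon\}$ are nested, so their intersection also has probability at least $1-\delta$. On that intersection, (4) gives (2). ∎
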